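\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of global convergence of the nonlinear spectral core-periphery detection method for multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Bergermann, Stoll and Tudisco scores the nodes and layers of a multiplex network by maximising a homogeneous function over two unit spheres.
Their main theorem states that the method converges linearly to the global maximum if a certain $2\times2$ matrix has spectral radius below one.
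We give a short proof that needs no second derivatives and no nonlinear Perron--Frobenius theory.
With the normalisation removed, a termwise comparison shows that the iteration is a contraction.
Each of its steps also points uphill for a penalised objective, which forces the fixed point to be the unique global maximiser.
The argument gives a smaller convergence factor on a larger set of parameters, with an explicit constant.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A network has core-periphery structure if most of its edges touch a small set of nodes \cite{BE}.
Tudisco and Higham detect such a set by maximising a sum of smoothed maxima over the edges with a nonlinear power iteration \cite{TH}.
Bergermann, Stoll and Tudisco extended this method to multiplex networks, where it scores the layers as well as the nodes \cite{BST}.
Their main result \cite[Theorem 3.1]{BST} is linear convergence to the global maximum from every positive starting point.

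The proof in \cite{BST} bounds the four blocks of the Hessian of the objective, differentiates the normalised iteration map, and bounds the four blocks of its Jacobian.
A mean value inequality then gives a contraction on a product of spheres in the metric of Thompson \cite{Thompson}.
The later extension to multilayer networks \cite[Appendix F]{BT} takes the same route, which appears earlier in work of Gautier, Nguyen and Hein \cite{GNH}.
As the positive spheres are not compact, a further argument is needed to identify the fixed point as the maximiser.
The general results closest to these two tasks do not apply directly.
The contraction principle \cite[Theorem 3.1]{GTH} requires an order-preserving map, whereas here the update of a node decreases with the scores of its neighbours.
The boundary argument \cite[Lemma 1]{GNH} requires a positive gradient on the boundary, whereas here entries of the gradient vanish there.

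In this work, we shorten both tasks by postponing the normalisation to the very end.
The contraction factor can then be read off from the formula for the gradient.
Moreover, the unnormalised step is an ascent direction for a penalised objective and cannot leave a ball around the fixed point.
Thus, no other point of such a ball is a maximiser, and the boundary never has to be examined.
Besides elementary calculus, we only use the Banach fixed point theorem.

Both ingredients have precedents.
Our contraction estimate is modelled on that of Cohen and Peng for Lewis weights \cite[Lemma 3.2]{CP}, and we adapt their notation for multiplicative errors.
Weighting the blocks of the metric by a Perron vector is taken from \cite{GNH,GTH,TAG}, cf.\ in particular \cite[Lemma 3.2]{GTH}.
Optimising over an invariant order interval is the idea behind the variational method of sub- and supersolutions \cite[Chapter I.2]{Struwe}.
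Our contribution is to combine them so that one estimate yields convergence, uniqueness, and global optimality.

Section~\ref{sec:problem} fixes the notation.
Section~\ref{sec:method} describes the method and states the theorem, whose entire proof is given in Appendix~\ref{sec:proof}.

\section{Problem formulation}\label{sec:problem}

A multiplex network with $n$ nodes and $L$ layers is given by symmetric matrices $\bm{A}^{(1)},\dots,\bm{A}^{(L)}\in\R^{n\times n}_{\geq0}$ with zero diagonal.
We assume that every node has an edge in some layer and that every layer has an edge.
The first condition is weaker than the connectedness assumed in \cite{BST}.
The second is implicit there, since no positive maximiser exists without it.
An empty layer can simply be deleted, as the method assigns it weight zero in the first step and otherwise ignores it.

Fix $\alpha,p,q>1$.
For node and layer coreness vectors $\bx\in\R^n_{>0}$ and $\bc\in\R^L_{>0}$, let
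\begin{equation}\label{eq:objective}
f_\alpha(\bx,\bc)=\sum_{l=1}^L\sum_{i,j=1}^n c_l A^{(l)}_{ij}\kappa_{ij}(\bx),
\qquad
\kappa_{ij}(\bx)=(x_i^\alpha+x_j^\alpha)^{1/\alpha}.
\end{equation}
With $\mathcal{S}_p^+=\{\bx\in\R^n_{>0}:\|\bx\|_p=1\}$ and $\mathcal{S}_q^+=\{\bc\in\R^L_{>0}:\|\bc\|_q=1\}$, the problem posed in \cite{BST} is
\begin{equation}\label{eq:problem}
\max_{\bx\in\mathcal{S}_p^+,\ \bc\in\mathcal{S}_q^+} f_\alpha(\bx,\bc).
\end{equation}
Since $f_\alpha(a\bx,b\bc)=ab\,f_\alpha(\bx,\bc)$ for $a,b>0$, its solutions are, up to the scaling of each vector, the maximisers of $g_\alpha(\bx,\bc)=f_\alpha(\bx,\bc)/(\|\bx\|_p\|\bc\|_q)$ over all positive pairs.

\section{Convergence of the nonlinear spectral method}\label{sec:method}

We write $\bz=(\bx,\bc)\in\R^{n+L}_{>0}$ and read powers, logarithms, and inequalities of vectors entrywise.
The gradients of \eqref{eq:objective} have the positive entries
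\begin{equation}\label{eq:gradients}
[\nabla_{\bx}f_\alpha(\bz)]_i=2\sum_{l,j}c_lA^{(l)}_{ij}\left(\frac{x_i}{\kappa_{ij}(\bx)}\right)^{\alpha-1},
\qquad
[\nabla_{\bc}f_\alpha(\bz)]_l=\sum_{i,j}A^{(l)}_{ij}\kappa_{ij}(\bx).
\end{equation}
The method of \cite{BST} sets $\bx_{k+1}=J_{p^\ast}(\nabla_{\bx}f_\alpha(\bz_k))$ and $\bc_{k+1}=J_{q^\ast}(\nabla_{\bc}f_\alpha(\bz_k))$, where $J_{p^\ast}(\bm{v})=\bm{v}^{1/(p-1)}/\|\bm{v}^{1/(p-1)}\|_p$ and $J_{q^\ast}$ is defined likewise.
Separating the powers from the normalisation, this reads
\begin{equation}\label{eq:iteration}
\bz_{k+1}=N(T(\bz_k)),
\end{equation}
with
\[
T(\bz)=\left(\nabla_{\bx}f_\alpha(\bz)^{\frac1{p-1}},\ \nabla_{\bc}f_\alpha(\bz)^{\frac1{q-1}}\right),
\qquad
N(\bz)=\left(\frac{\bx}{\|\bx\|_p},\ \frac{\bc}{\|\bc\|_q}\right).
\]

The hypothesis in \cite{BST} is $\rho(\bm{M})<1$ for the spectral radius of
\[
\bm{M}=\begin{bmatrix}\frac{2(\alpha-1)}{p-1}&\frac1{p-1}\\[.5em]\frac2{q-1}&0\end{bmatrix}.
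\]
Putting $\gamma=\frac{\alpha-1}{p-1}$ and $\delta=\frac1{(p-1)(q-1)}$, we work with the smaller number
\[
\theta:=\gamma+\sqrt{\gamma^2+\delta}\ <\ \gamma+\sqrt{\gamma^2+2\delta}=\rho(\bm{M}).
\]
The next result therefore contains \cite[Theorem 3.1]{BST}.

\begin{theorem}\label{thm:main}
Let $\alpha,p,q>1$ be such that $\theta<1$, as is the case if $\rho(\bm{M})<1$.
Then \eqref{eq:problem} has a unique solution $(\bx^\ast,\bc^\ast)$.
For all $\bx_0\in\R^n_{>0}$ and $\bc_0\in\R^L_{>0}$ and any choice of norms, there is a $C>0$ such that the iterates \eqref{eq:iteration} satisfy
\begin{equation}\label{eq:rate}
\|\bx_k-\bx^\ast\|+\|\bc_k-\bc^\ast\|\leq C\,\theta^k\left(\|\bx_0-\bx^\ast\|+\|\bc_0-\bc^\ast\|\right)
\qquad\text{for all }k\geq0.
\end{equation}
In particular, \eqref{eq:rate} holds with $\rho(\bm{M})$ in place of $\theta$.
\end{theorem}

Explicitly, $\theta<1$ means $(p-2\alpha+1)(q-1)>1$, while $\rho(\bm{M})<1$ means $(p-2\alpha+1)(q-1)>2$.
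The following two remarks concern the scope of the theorem and are not used in its proof.

\begin{remark}
Our constant $C$ depends on the starting point only through its smallest entry.
Some dependence is unavoidable, also with the factor $\rho(\bm{M})<1$.
Indeed, by \eqref{eq:gradients}, the map $N\circ T$ extends continuously to the points whose first node entry is zero and whose other entries are positive, and it maps this set to itself.
For $\bx_0=(\varepsilon,1,\dots,1)$, $\bc_0=\bm{1}$, and fixed $k$, the first entry of $\bx_k$ therefore tends to zero with $\varepsilon$.
A constant valid for all $\varepsilon$ would give $x_1^\ast=O(\rho(\bm{M})^k)$ as $k\to\infty$, contradicting $x_1^\ast>0$.
\end{remark}

\begin{remark}
A separate statement, \cite[Theorem 3.2]{BST}, asserts for all parameters that $g_\alpha$ increases along \eqref{eq:iteration} until a critical point is reached.
It does not hold in this generality.
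Take the path on three nodes with the edge $\{1,2\}$ in the first layer and $\{2,3\}$ in the second, and let $p=q=3/2$, $\bx_0=(2,\varepsilon,1)$, and $\bc_0=(1,2)$.
As $\varepsilon\to0$, the vectors $\bx_1$ and $\bc_1$ tend to multiples of $(1,0,4)$ and $(4,1)$.
Hence $g_\alpha(\bz_0)\to8(1+2^{3/2})^{-4/3}>1.3$, while $g_\alpha(\bz_1)\to16\cdot9^{-4/3}<0.9$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the global convergence theorem of \cite{BST}, with a better convergence factor, from a single estimate for the unnormalised iteration.
The particular kernel enters only in that estimate, Lemma~\ref{lem:contraction}.
The rest of the proof applies to any differentiable objective that has a positive gradient and is $1$-homogeneous in each of its two arguments.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $w=\frac1{(q-1)\theta}$.
Since $\theta^2=2\gamma\theta+\delta$, we have
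\begin{equation}\label{eq:weight}
\frac{2(\alpha-1)+w}{p-1}=\theta
\qquad\text{and}\qquad
\frac1{q-1}=\theta w.
\end{equation}
On the whole orthant $\R^{n+L}_{>0}$, we use the metric
\[
d(\bz,\bz')=\max\left\{\|\log\bx-\log\bx'\|_\infty,\ \tfrac1w\|\log\bc-\log\bc'\|_\infty\right\}.
\]
In logarithmic coordinates this is a weighted maximum norm on $\R^{n+L}$.
Hence $d$ is complete, and its closed balls are products of compact intervals.
Two lemmas prepare the proof.

\begin{lemma}\label{lem:contraction}
For all $\bz,\bz'\in\R^{n+L}_{>0}$,
\[
d(T(\bz),T(\bz'))\leq\theta\,d(\bz,\bz')
\qquad\text{and}\qquad
d(N(\bz),N(\bz'))\leq2\,d(\bz,\bz').
\]
\end{lemma}

\begin{proof}
Write $u\approx_t v$ if $e^{-t}v\leq u\leq e^tv$.
Non-negative linear combinations preserve this relation, products and quotients add the subscripts, and a power $r>0$ multiplies the subscript by $r$.
In particular, taking an $r$-norm preserves it.

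Let $t=d(\bz,\bz')$, so that $\bx\approx_t\bx'$, $\bc\approx_{wt}\bc'$, and $\kappa_{ij}(\bx)\approx_t\kappa_{ij}(\bx')$.
Applying the rules to \eqref{eq:gradients} gives
\[
\nabla_{\bx}f_\alpha(\bz)\approx_{(2(\alpha-1)+w)t}\nabla_{\bx}f_\alpha(\bz'),
\qquad
\nabla_{\bc}f_\alpha(\bz)\approx_{t}\nabla_{\bc}f_\alpha(\bz').
\]
By \eqref{eq:weight}, the powers $\frac1{p-1}$ and $\frac1{q-1}$ turn these subscripts into $\theta t$ and $w\theta t$, which is the first claim.
The same rules give $\bx/\|\bx\|_p\approx_{2t}\bx'/\|\bx'\|_p$ and $\bc/\|\bc\|_q\approx_{2wt}\bc'/\|\bc'\|_q$, which is the second.
\end{proof}

As $\theta<1$, the map $T$ is a contraction of a complete metric space.
By the Banach fixed point theorem, it has exactly one fixed point $\bar{\bz}=(\bar{\bx},\bar{\bc})\in\R^{n+L}_{>0}$.

\begin{lemma}\label{lem:maximum}
The point $\bar{\bz}$ is the unique maximiser on $\R^{n+L}_{>0}$ of
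\[
E(\bz)=f_\alpha(\bx,\bc)-\tfrac1p\|\bx\|_p^p-\tfrac1q\|\bc\|_q^q.
\]
\end{lemma}

\begin{proof}
Let $B$ be a closed $d$-ball centred at $\bar{\bz}$, and let $\bz$ be any maximiser of $E$ on the compact set $B$.
Lemma~\ref{lem:contraction} gives $T(\bz)\in B$.
Since $B$ is convex, it contains the segment from $\bz$ to $T(\bz)$, and so
\[
0\geq\langle\nabla E(\bz),T(\bz)-\bz\rangle
=\sum_{m=1}^{n+L}\left(T_m(\bz)^{r_m-1}-z_m^{r_m-1}\right)\left(T_m(\bz)-z_m\right),
\]
where $r_m=p$ for $m\leq n$ and $r_m=q$ otherwise.
The $m$th summand is positive unless $T_m(\bz)=z_m$.
Hence $T(\bz)=\bz$, i.e., $\bz=\bar{\bz}$.
Every point of $\R^{n+L}_{>0}$ lies in such a ball, which proves the claim.
\end{proof}

It remains to restore the normalisation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=\|\bar{\bx}\|_p$, $b=\|\bar{\bc}\|_q$, and $\bz^\ast=(\bx^\ast,\bc^\ast)=N(\bar{\bz})$.
For $\bx\in\mathcal{S}_p^+$ and $\bc\in\mathcal{S}_q^+$, we have
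\[
E(a\bx,b\bc)=ab\,f_\alpha(\bx,\bc)-\frac{a^p}p-\frac{b^q}q.
\]
By Lemma~\ref{lem:maximum}, the left-hand side is maximal exactly at $(\bx^\ast,\bc^\ast)$, which is therefore the unique solution of \eqref{eq:problem}.

By \eqref{eq:gradients}, rescaling $\bx$ and $\bc$ by positive factors only rescales the two blocks of $T(\bx,\bc)$.
With $\by=(a\bx_0,b\bc_0)$, induction thus gives $\bz_k=N(T^k(\by))$ for $k\geq1$.
Since $\bar{\bz}=(a\bx^\ast,b\bc^\ast)$, Lemma~\ref{lem:contraction} yields
\[
d(\bz_k,\bz^\ast)\leq2\,d(T^k(\by),\bar{\bz})\leq2\theta^kd(\by,\bar{\bz})=2\theta^kd(\bz_0,\bz^\ast).
\]

Finally, let $e_k=\|\bx_k-\bx^\ast\|_\infty+\|\bc_k-\bc^\ast\|_\infty$, and let $\mu\in(0,1]$ be the smallest of all entries of $\bz_0$ and $\bz^\ast$.
We have $|u-v|\leq|\log u-\log v|$ for $u,v\in(0,1]$, and $|\log u-\log v|\leq|u-v|/\mu$ for $u,v\geq\mu$.
For $k\geq1$, the entries of $\bz_k$ and $\bz^\ast$ lie in $(0,1]$, and hence
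\[
e_k\leq(1+w)\,d(\bz_k,\bz^\ast)\leq2(1+w)\,\theta^kd(\bz_0,\bz^\ast)\leq C\theta^ke_0,
\qquad
C=\frac{2(1+w)(1+1/w)}{\mu}.
\]
The bound $e_k\leq C\theta^ke_0$ also holds for $k=0$ because $C\geq1$.
This is \eqref{eq:rate} for the maximum norm, and passing to other norms only changes $C$.
\end{proof}

\end{document}
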